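# Learning Every Type in Repeated Games with Large Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let play, with finitely many actions, depend continuously on a type in a separable metric space. Suppose some forecasting rule learns to predict the next stage whatever the type. We show that this guarantees a prior on the types that does the same exactly when the type space has the Hurewicz covering property. For Borel subsets of Polish spaces, this means σ-compactness. Under these conditions any prior can be repaired by adding countably many atoms of arbitrarily small total mass. With several players, Borel type spaces and independent priors, the exact condition is that all type spaces are σ-compact and at most one is uncountable. Finally, take σ-compact spaces of payoff types and smooth private payoff shocks. Arbitrarily close to any given independent priors, there are independent priors and a Bayesian equilibrium in which, for every type of each player and almost all of his opponents, play converges to the equilibria of the realized game.

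## 1. INTRODUCTION

A player in a repeated game with incomplete information forecasts his opponents by updating a prior on their types. If the types are countable and each has positive probability, his forecasts become correct and play approaches equilibrium of the realized game (Kalai and Lehrer, 1993).

With a continuum of types, all but countably many have probability zero. A result about almost every type then says nothing about the type actually faced. Lehrer and Smorodinsky (1997) sought learning at *every* type. Their sufficient condition, accommodation, asks the prior to charge neighborhoods of the truth and asks the remaining types to be frequently distinguishable from it. They also ask when accommodation is compatible with optimization.

A basic question lies behind any such condition: when does a prior that learns every type exist at all? One requirement is evident. Some forecasting rule, Bayesian or not, must be able to learn every type. For a coin of unknown bias, the empirical frequency is such a rule, and the uniform prior succeeds as well. In general, however, a player cannot simply adopt the successful rule, because his belief has to be a mixture of the types' strategies.

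We determine the type spaces on which the evident requirement is sufficient. Throughout, actions are finite and behavior is continuous in the type. After the model (Section 2), we state the answer for a single type space (Section 3).

* If the type space has the Hurewicz property, for instance if it is σ-compact, then whatever can be learned can be learned by a prior. No separation condition is needed, and the prior can be concentrated on countably many types (Theorem A).
* Every other separable metric space carries a learnable family on which all priors fail (Theorem B).

The proofs are in Section 4. Section 5 returns to games, where two further constraints appear.

* Priors are independent across players. For Borel type spaces, learnability then suffices exactly when all the spaces are σ-compact and at most one is uncountable (Theorem C).
* Strategies must be best responses to the prior. With σ-compact type spaces and smooth payoff shocks, we construct the priors and the equilibrium together. Each type, against almost all opponents, learns and is learned, and play converges to equilibrium of the realized game (Theorem D).

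The closest earlier result is due to Ryabko (2010). For merging in total variation, and for expected time-averaged relative entropy, he proves that a countable mixture succeeds on an arbitrary family whenever any predictor does. He leaves other criteria open. Theorems A and B settle the question for weak merging, the criterion used in repeated games. Noguchi (2015a) characterizes the families that some belief learns in this sense, but his belief need not be a mixture of the family. That a given prior can fail at particular parameters is well known (Diaconis and Freedman, 1986).

In games, Jordan (1995) proves almost sure convergence of beliefs to equilibrium. Nachbar (1997) and Foster and Young (2001) exhibit conflicts between optimization and prediction of actual behavior, which is why we introduce shocks in the manner of Harsanyi (1973). Noguchi (2015b) obtains approximate equilibrium for smooth optimizers from specially constructed subjective beliefs. The beliefs in Theorem D come from a common prior and an equilibrium.

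We borrow three ideas. The Hellinger estimate is Lemma 1 of Lehrer and Smorodinsky (1997). Using a fixed point to turn an average guarantee into a pointwise one appears in Levin (1976), Müller and Norets (2016), and Duanmu, Roy and Smith (2020). Mixing finite approximations with slowly decreasing weights appears in Ryabko (2010). The difficulty particular to weak merging is that an obsolete approximation may spoil the forecast at rare dates, which time averages do not detect.

Section 6 contains final comments.

## 2. THE MODEL

### 2a. Histories and Forecasts

Let $A$ be a finite set with at least two elements, and let $\Omega=A^{\mathbb N}$. A *history* $h$ is a finite string, of length $|h|$. The first $s$ coordinates of $\omega$ or $h$ are denoted $\omega^s$ or $h^s$.

For a finite measure $m$ on $\Omega$, $m(h)$ is the mass of the cylinder of $h$. If $m(h)>0$, put $m(a\mid h)=m(ha)/m(h)$. A *forecaster* $\rho$ assigns a distribution $\rho(\cdot\mid h)\in\Delta(A)$ to every history. For measures or forecasters, write
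$$\|m-\rho\|_h=\sum_{a\in A}|m(a\mid h)-\rho(a\mid h)|.$$

A *type space* is a nonempty separable metric space, and a *prior* is a Borel probability on it. A prior is *discrete* if it is concentrated on a countable set. Spaces of probabilities carry the weak topology.

### 2b. Strategy Plans

In a game there are $n\ge2$ players and $A=\prod_iA_i$, with $|A_i|\ge2$. Actions are observed. A behavior strategy $f_i$ assigns $f_i(\cdot\mid h)\in\Delta(A_i)$ to each history, and strategies carry the product topology. Let $f_i[h]$ be the product of the probabilities that $f_i$ gives to player $i$'s actions along $h$. A profile $f$ induces the measure $\mu_f(h)=\prod_if_i[h]$.

A *plan* assigns a strategy $f_i^{t_i}$ to each type $t_i\in T_i$ of each player. It is *continuous* if each map $t_i\mapsto f_i^{t_i}$ is continuous. The type profile $t$ plays $f^t=(f_i^{t_i})_i$.

### 2c. Beliefs

Types are drawn independently from priors $\nu_i$. Player $i$'s opponents therefore regard him as using the average strategy $\bar f_i$, defined by
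$$\bar f_i[h]=\int f_i^{t_i}[h]\,d\nu_i(t_i).$$
We say that the profile $t$ is *learned* if, $\mu_{f^t}$-almost surely and for each $i$, $\bar f_i[\omega^s]>0$ for all $s$ and
$$\|\bar f_i-f_i^{t_i}\|_{\omega^s}\to0. \tag{1}$$

## 3. WEAK MERGING AT EVERY TYPE

We begin with a single type space $\Theta$ and a family $(\mu_\theta)_{\theta\in\Theta}$ of probabilities on $\Omega$. The family is *continuous* if $\mu_\theta(h)$ is continuous in $\theta$ for every $h$. For a prior $F$, put $\mu_F=\int\mu_\theta\,dF$.

**DEFINITION 3.1.** A forecaster $\rho$ *learns* $\mu$ if $\|\mu-\rho\|_{\omega^s}\to0$ $\mu$-almost surely. A finite measure $m$ *weakly merges* to $\mu$ if $m(h)>0$ whenever $\mu(h)>0$, and $\|\mu-m\|_{\omega^s}\to0$ $\mu$-almost surely (Kalai and Lehrer, 1994).

Thus a profile is learned precisely when every player's belief weakly merges to the true distribution of play.

**DEFINITION 3.2.** The family is *learnable* if one forecaster learns every $\mu_\theta$. A prior $F$ is *universal* if $\mu_F$ weakly merges to every $\mu_\theta$.

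**DEFINITION 3.3.** $\Theta$ has the *Hurewicz property* if, for every sequence of open covers $\mathcal U_1,\mathcal U_2,\dots$, there are finite subfamilies $\mathcal V_j\subseteq\mathcal U_j$ such that each point is covered by $\mathcal V_j$ for all but finitely many $j$.

*Remark 3.1.* Every σ-compact space has this property. For analytic spaces, which include the Borel subsets of Polish spaces, the converse holds. Indeed, an analytic space that is not σ-compact contains a closed copy of $\mathbb N^{\mathbb N}$ (Kechris, 1995, Theorem 21.18). That space lacks the property, and closed subspaces inherit it.

**EXAMPLE 3.1.** Open and closed subsets of $\mathbb R^d$ are σ-compact. So are the set of all bounded recall strategies and every closed set of strategies. The irrationals and the infinite-dimensional separable Banach spaces are not.

**THEOREM A.** *Let $\Theta$ have the Hurewicz property, and let $(\mu_\theta)$ be continuous and learnable. For every prior $F$ and every $\alpha\in(0,1)$ there is a discrete prior $G$ such that $(1-\alpha)F+\alpha G$ is universal. In particular, a discrete universal prior exists.*

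**THEOREM B.** *If $\Theta$ lacks the Hurewicz property, it carries a continuous learnable family with no universal prior. The members of this family have the same null histories, and for every prior $F$ there is a type $\theta$ with*
$$\mu_\theta\Big(\limsup_s\|\mu_F-\mu_\theta\|_{\omega^s}\ge\tfrac12\Big)\ge\tfrac12 .$$

**COROLLARY.** *An analytic type space is σ-compact if and only if every continuous learnable family on it has a universal prior.*

## 4. PROOFS OF THEOREMS A AND B

We use two lemmas, both proved in the Appendix. The first bounds a loss on average over the types. The second turns an average bound into a bound at every type.

Fix a forecaster $\rho$, an integer $K$ and a rational $r>0$. Let $\chi_r:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. Define
$$\psi_\mu(h)=\prod_{s=K}^{|h|}\chi_r\big(\|\mu-\rho\|_{h^s}\big),$$
$$L^N_{\rho,K,r}(m,\mu)=\sum_{K\le|h|\le N}\mu(h)\,\psi_\mu(h)\,\Big[\big(\|m-\rho\|_h-2r\big)^+\Big]^2 .$$
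Terms with $\mu(h)=0$ are zero. This loss charges $m$ for departing from $\rho$, but only as long as $\rho$ has been accurate for $\mu$.

Given a countable set $R$ of forecasters, enumerate the triples $(\rho,K,r)$ with $\rho\in R$, and put
$$L^N=\sum_{k\le N}2^{-k}L^N_{\rho_k,K_k,r_k}.$$

**LEMMA 1.** *Let $(\mu_z)$ be a measurable family of probabilities and $\pi$ a prior on its indices.*

(a) *If $m\ge\mu_\pi$, then $\int L^N(m,\mu_z)\,d\pi(z)\le8\sqrt{m(\Omega)}$.*

(b) *Suppose $m(h)>0$ whenever $\mu(h)>0$, and $\sup_NL^N(m,\mu)<\infty$. Then $\mu$-almost surely, for every $\rho\in R$,*
$$\limsup_s\|m-\rho\|_{\omega^s}\le2\limsup_s\|\mu-\rho\|_{\omega^s}.$$

(c) *A forecaster that learns every $\mu_z$ learns $\mu_\pi$.*

**LEMMA 2.** *For $i=1,\dots,n$, let the metric space $Z_i$ be the increasing union of nonempty compact sets $Z_{i,k}$. Put $\Pi=\prod_i\Delta(Z_i)$. Let $X\subseteq\mathbb R^{\mathbb N}$ be nonempty, compact and convex, and let $\varphi:X\times\Pi\to X$ be continuous. Let $\ell_i^N:X\times\Pi\times Z_i\to[0,\infty)$ be continuous and nondecreasing in $N$, and suppose that for some $C>0$,*
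$$\int\ell_i^N(x,\pi,z)\,d\pi_i(z)\le C\qquad\text{for all }i,N,x,\pi .$$
*Then, given any numbers $\beta_k>0$, there is $(x,\pi)$ such that, for all $i$, $k$ and $z\in Z_i$,*
$$x=\varphi(x,\pi),\qquad \pi_i(Z_i\setminus Z_{i,k})\le\beta_k,\qquad \sup_N\ell_i^N(x,\pi,z)<\infty .$$

*Proof of Theorem A.* We select successive finite generations of types, each of which imitates the family up to a later date. Lemma 2 then supplies an auxiliary belief that learns every type and also outweighs the errors of obsolete generations. Finally, we replace that belief by a slowly decreasing mixture of the generations.

*Step 1: Preparation.* Let $\rho$ learn the family. Let $H_0$ be the set of histories that have positive probability under some type. Choose a discrete prior $G_0$ with $\mu_{G_0}>0$ on $H_0$, and put
$$m_0=\frac{(1-\alpha)\mu_F+(\alpha/2)\mu_{G_0}}{1-\alpha/2},\qquad c=\frac{2-\alpha}{\alpha}>1 .$$
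It suffices to find a discrete prior $G_1$ such that $cm_0+\mu_{G_1}$ weakly merges to every $\mu_\theta$. We can then take $G=(G_0+G_1)/2$. By Lemma 1(c), $\rho$ learns $m_0$.

For a probability $\mu$, let $\mu^{\varepsilon,S}$ be its restriction to the event
$$\{\omega:\ \|\mu-\rho\|_{\omega^s}>\varepsilon\text{ for some }s\ge S\}.$$
Call $\mu$ *$\varepsilon$-settled at $S$* if $\mu^{\varepsilon,S}(\Omega)\le\varepsilon$. This property is preserved when $\varepsilon$ or $S$ increases. A measure learned by $\rho$ is $\varepsilon$-settled at all large $S$.

*Step 2: The generations.* For each $l\ge1$ and each $\theta$, choose $S(l,\theta)\ge l$ at which $\mu_\theta$ is $16^{-l}$-settled. The set
$$U(l,\theta)=\big\{\theta':\ |\mu_{\theta'}(h)-\mu_\theta(h)|<16^{-l}m_0(h)\ \text{ for all }h\in H_0,\ |h|\le S(l,\theta)\big\}$$
is an open neighborhood of $\theta$. By the Hurewicz property there are finite sets $D(l)\subseteq\Theta$ such that each type lies in $\bigcup_{d\in D(l)}U(l,d)$ for all large $l$. Add one fixed type $\theta_0$ to every $D(l)$.

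Put $\varepsilon_j=16^{-j}$. We choose $l_1<l_2<\cdots$ recursively, writing $D_j=D(l_j)$ and $S_j(d)=S(l_j,d)$, so that:

* $l_j\le S_j(d)\le l_{j+1}$ for $d\in D_j$;
* $m_0$, and every $\mu_d$ with $d\in D_1\cup\dots\cup D_{j-1}$, is $\varepsilon_j$-settled at $l_j$.

Each choice faces finitely many conditions, all met by large integers. Since $l_j\ge j$, each $\mu_d$ with $d\in D_j$ is $\varepsilon_j$-settled at $S_j(d)$.

*Step 3: The auxiliary belief.* Let $M$ be the closure of $\{\mu_\theta\}$ in the compact space $\Delta(\Omega)$. Its members vanish on histories outside $H_0$. Let $Z_k$ consist of the points $z=(\mu,d_1,d_2,\dots)\in M\times\prod_jD_j$ such that
$$|\mu(h)-\mu_{d_j}(h)|\le\varepsilon_jm_0(h)\qquad\text{whenever }j\ge k\text{ and }|h|\le S_j(d_j). \tag{2}$$
These sets are compact and increasing, and they contain $(\mu_{\theta_0},\theta_0,\theta_0,\dots)$. By Step 2, every $\mu_\theta$ is the first coordinate of a point of $Z=\bigcup_kZ_k$.

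Let $\gamma_j=1/(j(j+1))$. For $\pi\in\Delta(Z)$, define
$$p=\int\mu\,d\pi,\qquad m=m_0+p,$$
$$V_j=c\,m_0^{\varepsilon_j,l_j}+\sum_{i<j}\gamma_i\int\mu_{d_i}^{\varepsilon_j,l_j}\,d\pi+\gamma_j\int\mu_{d_j}^{\varepsilon_j,S_j(d_j)}\,d\pi .$$
Then $V_j(\Omega)\le(c+1)\varepsilon_j$. With $R=\{\rho\}$, put
$$\ell^N(\pi,z)=L^N(m,\mu)+\sum_{j\le N}2^j\,E_\mu\Big[\max_{s\le N}\sqrt{V_j(\omega^s)/m(\omega^s)}\Big].$$

This function is continuous. Indeed, $m(h)$ and $V_j(h)$ are continuous in $\pi$, and $m\ge m_0>0$ on $H_0$. Each term of $L^N$ is at most $4\mu(h)$, which gives continuity also where $\mu(h)=0$.

Summing over the shortest histories at which $V_j/m>u^2$, and using $p\le m$, gives
$$p\Big(\sup_s\sqrt{V_j(\omega^s)/m(\omega^s)}>u\Big)\le\min\{1,V_j(\Omega)/u^2\}.$$
So the supremum has $p$-expectation at most $2\sqrt{V_j(\Omega)}$. Together with Lemma 1(a), this yields
$$\int\ell^N(\pi,z)\,d\pi(z)\le8\sqrt2+2\sqrt{c+1}.$$

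Apply Lemma 2 with $n=1$, with $X$ a single point, and with
$$\beta_k=\varepsilon_k\min\{m_0(h):h\in H_0,\ |h|\le l_{k+1}\}.$$
Fix the resulting $\pi$. For every $\theta$, Lemma 1(b) and monotone convergence show that $\mu_\theta$-almost surely
$$\|m-\rho\|_{\omega^s}\to0,\qquad\text{and}\qquad \sup_s\frac{V_j(\omega^s)}{m(\omega^s)}\le4^{-j}\ \text{ for all large }j. \tag{3}$$

*Step 4: The discrete prior.* Let $G_1$ be the distribution of $d_j$ when $z$ is drawn from $\pi$ and, independently, $j$ is drawn with probability $\gamma_j$. This is a discrete prior on $\Theta$. Put $m_i=\int\mu_{d_i}\,d\pi$ for $i\ge1$, and
$$\tilde m=cm_0+\mu_{G_1}=cm_0+\sum_{i\ge1}\gamma_im_i .$$

Fix $h\in H_0$ with $l_j\le|h|<l_{j+1}$, and let $g_j=\sum_{i>j}\gamma_i=1/(j+1)$. For a signed measure $v$, define the seminorm
$$e(v)=\sum_a|v(ha)-\rho(a\mid h)v(h)| .$$
It satisfies $e(v)\le2\sum_a|v(ha)|$. For positive $v$ with $v(h)>0$, it equals $v(h)\|v-\rho\|_h$. We split $\tilde m$ into three positive parts.

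The *settled part* is
$$v_1=(c-g_j)m_0+\sum_{1\le i<j}\gamma_im_i+\gamma_j\int_{\{S_j(d_j)\le|h|\}}\mu_{d_j}\,d\pi .$$
If $|h|\ge S$, then $e(\mu)\le\varepsilon\mu(h)+2\mu^{\varepsilon,S}(h)$. This is because $\|\mu-\rho\|_h>\varepsilon$ implies $\mu^{\varepsilon,S}(h)=\mu(h)$. Hence
$$e(v_1)\le\varepsilon_j\tilde m(h)+2V_j(h). \tag{4}$$

The *rest of generation $j$* is
$$v_2=\gamma_j\int_{\{S_j(d_j)>|h|\}}\mu_{d_j}\,d\pi .$$
By (2) and $\pi(Z\setminus Z_j)\le\beta_j$, we have $v_2(h)\le\gamma_j\big(p(h)+2\varepsilon_jm_0(h)\big)\le\gamma_jm(h)$. Hence
$$e(v_2)\le2\gamma_jm(h). \tag{5}$$

The *later generations* form
$$v_3=\sum_{i>j}\gamma_i(m_0+m_i).$$
For $i>j$ and $|h'|\le l_{j+1}$, (2) and $\pi(Z\setminus Z_i)\le\beta_i$ give $|m_i(h')-p(h')|\le2\varepsilon_jm_0(h')$. Hence
$$e(v_3)\le g_j\big(e(m)+4\varepsilon_jm(h)\big),\qquad \tilde m(h)\ge v_3(h)\ge\tfrac12g_jm(h). \tag{6}$$

Add the bounds on $e(v_1)$, $e(v_2)$ and $e(v_3)$, divide by $\tilde m(h)$, and use $\gamma_j/g_j=1/j$. The result is
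$$\|\tilde m-\rho\|_h\le9\varepsilon_j+\frac4j+4(j+1)\frac{V_j(h)}{m(h)}+2\|m-\rho\|_h .$$
By (3), the right side tends to zero along $\mu_\theta$-almost every path, for every $\theta$. Since $\rho$ learns $\mu_\theta$ and $\tilde m>0$ on $H_0$, the measure $\tilde m$ weakly merges to $\mu_\theta$. ∎

*Proof of Theorem B.* We use two outcomes, $0$ and $1$. The idea is that an event which is sure to occur at some date must have a divergent sum of hazard rates. We arrange that each hazard rate produces a forecast error with proportional probability.

*Step 1: Programs.* Divide time into blocks $b=1,2,\dots$. Block $b$ has $2b+1$ *coin stages*, followed by $2^b$ *signal stages*. A *program* is a sequence $y=(y_1,y_2,\dots)$ of positive integers. Its $j$th *active* block is block $y_1+\dots+y_j$. Under the measure $P_y$ the blocks are independent, with the following laws.

* In an inactive block, the coin stages are fair tosses and the signal stages are all $0$.
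* In the $j$th active block, the coin is *stuck* at $0$ throughout with probability $2^{-j}$, and is fair otherwise. Independently, exactly one signal stage, chosen uniformly, shows $1$.

Let $\rho$ forecast a fair toss at coin stages and $0$ at signal stages. We check that $\rho$ learns every $P_y$. It is exact in inactive blocks, so consider the $j$th active block, $b\ge j$.

At a coin stage, the error equals the posterior probability $w$ that the coin is stuck. It is positive only during the initial run of zeros, and the run observed so far has probability $2^{-j}/w$. At a signal stage, the error is $2/k$ if $k$ stages remain and no $1$ has appeared, an event of probability $k2^{-b}$. Otherwise it is zero. So an error above $\varepsilon$ occurs in this block with probability at most $3\cdot2^{-j}/\varepsilon$, and the Borel–Cantelli lemma applies.

By Lemma 1(c), $\rho$ also learns every mixture $P_\kappa=\int P_y\,d\kappa$.

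*Step 2: Mixtures fail on slow programs.* Let $\kappa$ have full support. We claim that there is a function $g:\mathbb N\to\mathbb N$ such that, whenever $y_j>g(j)$ for infinitely many $j$,
$$\|P_\kappa-\rho\|_{\omega^s}\ge\tfrac12\quad\text{for infinitely many }s,\quad P_y\text{-almost surely.} \tag{7}$$

Fix an initial segment $\sigma=(y_1,\dots,y_{j-1})$, with sum $b_0$, and let
$$q_r=\kappa(y_j=r\mid\sigma,\ y_j\ge r).$$
Since $q_r<1$ and $\prod_r(1-q_r)=0$, we have $\sum_rq_r=\infty$. Call $r$ *significant* if $q_r\ge2^{-(b_0+r)}$. The other terms sum to at most $1$. So there is $W(\sigma)$ such that the significant $r\le W(\sigma)$ satisfy $\sum q_r\ge2^{j+1}$.

Suppose $y$ extends $\sigma$ and $y_j>W(\sigma)$. Take a significant $r\le W(\sigma)$ and let $b=b_0+r$. Under $P_y$, the signals before block $b$ reveal exactly that the program extends $\sigma$ and has $j$th term at least $r$. All such programs give the observed history the same probability. Therefore $P_\kappa$ regards the coin of block $b$ as stuck with probability
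$$v=2^{-j}q_r\ge4^{-b}.$$

Let $k=\lceil\log_2(1/v)\rceil\le2b$. If the block begins with $k$ zeros, the posterior probability of a stuck coin is at least $1/2$. Then $\|P_\kappa-\rho\|\ge1/2$ at the next stage. The block is in fact inactive, so this happens with $P_y$-probability $2^{-k}>v/2$.

Summed over the significant $r\le W(\sigma)$, these probabilities are at least $1$. The events belong to distinct blocks and are independent under $P_y$. By the second Borel–Cantelli lemma, (7) holds whenever $y_j>W(y_1,\dots,y_{j-1})$ for infinitely many $j$.

It remains to find $g$. For a finite sequence $\tau$, consider the programs that extend $\tau$ and satisfy $y_j\le W(y_1,\dots,y_{j-1})$ for all $j>|\tau|$. By induction on $j$, they obey a common bound $y_j\le g_\tau(j)$. Any $g$ that eventually exceeds each of the countably many $g_\tau$ proves the claim.

*Step 3: The family on $\Theta$.* Let the covers $\mathcal U_j$ witness the failure of the Hurewicz property. Choose countable subcovers $(U_{j,r})_{r\ge1}$. Choose continuous functions $\phi_{j,r}\ge0$, vanishing outside $U_{j,r}$, with $\sum_r\phi_{j,r}=1$.

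Under $\kappa_\theta$, let the $y_j$ be independent, with $y_j=r$ having probability $\phi_{j,r}(\theta)$. Fix $\kappa_*$ of full support and define
$$\mu_\theta=\tfrac12P_{\kappa_\theta}+\tfrac12P_{\kappa_*}.$$
Each $\mu_\theta(h)$ is a polynomial in finitely many of the $\phi_{j,r}(\theta)$, so the family is continuous. It is learned by $\rho$, and every member has the same null histories as $P_{\kappa_*}$.

For any prior $F$, we have $\mu_F=P_\kappa$ with $\kappa$ of full support. Take $g$ from Step 2. The finite families $\{U_{j,r}:r\le g(j)\}$ miss some $\theta$ for infinitely many $j$. For each of these $j$, $\kappa_\theta(y_j>g(j))=1$. So the event in (7) has $\mu_\theta$-probability at least $1/2$. Since $\rho$ learns $\mu_\theta$, the theorem follows. ∎

## 5. GAMES WITH LARGE TYPE SPACES

### 5a. Independent Priors

Call a plan *learnable* if the family $(\mu_{f^t})_t$ is learnable. For a continuous learnable plan on σ-compact spaces $T_i$, Theorem A provides a universal prior on $\prod_iT_i$. That prior may be correlated, and independence is a real restriction.

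**THEOREM C.** *For analytic type spaces $T_1,\dots,T_n$, the following are equivalent.*

(i) *Every continuous learnable plan admits independent priors under which every profile is learned.*

(ii) *Every $T_i$ is σ-compact, and at most one is uncountable.*

*Under* (ii), *the priors can be chosen discrete.*

*Proof.* Assume (ii), with $T_2,\dots,T_n$ countable. For $i\ge2$, let $\nu_i$ charge every type. Then $\mu_{f^t}$ is absolutely continuous with respect to the measure obtained by replacing $f_i^{t_i}$ with $\bar f_i$. By Blackwell and Dubins (1962), absolute continuity implies merging, so (1) holds for these players.

For player 1, list the profiles of the others as $\tau_1,\tau_2,\dots$, allowing repetitions. Fix distinct $a,a'\in A$ and define a family indexed by $t_1$ as follows. With probability $2^{-k}$, output $k-1$ copies of $a$, then $a'$, and then a play of $f^{(t_1,\tau_k)}$. This family is continuous and learnable, so by Theorem A it has a discrete universal prior $\nu_1$. Conditioning on $k$ gives (1) for player 1 at every profile.

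Conversely, suppose (ii) fails. If some $T_i$ is not σ-compact, let player $i$ generate the family of Theorem B with two of his own actions, and let the others play fixed actions. At the common null histories he plays a fixed action. This plan is continuous and learnable, and it violates (i).

Suppose instead that $T_1$ and $T_2$ are uncountable. Each then contains a copy of $Y=\{0,1\}^{\mathbb N}$ (Kechris, 1995, Theorem 29.1). By Dugundji (1951), a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously, with values in that convex set. Hence, for $i=1,2$, there is a continuous map $t_i\mapsto\kappa_{t_i}\in\Delta(Y)$ whose range contains all point masses.

Type $t_i$ privately draws $y\in Y$ from $(\kappa_{t_i}+\kappa_*)/2$, where $\kappa_*$ is uniform. Block $b$ now consists of $2^b$ signal stages and one report stage. All players play an action labeled $0$, with two exceptions.

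* If player 2's draw has $y_b=1$, he plays $1$ at one uniformly chosen signal stage of block $b$. Each block thus transmits one bit.
* At the report stage of block $b$, player 1 plays $1$ if the $b$ bits transmitted so far agree with his own draw.

The weights $f_i^{t_i}[h]$ are continuous in $t_i$, and are positive either for all types or for none. So these rules define a continuous plan.

Let $\rho$ forecast $0$ everywhere, except that player 1 repeats his previous report (initially $1$). For any pair of draws, $\rho$ errs on at most one report, and its errors at signal stages vanish as in the proof of Theorem B. By Lemma 1(c), the plan is learnable.

Take any independent priors, and let $\kappa$ be the resulting law of player 1's draw. It has full support. Choose $y$ recursively so that
$$\kappa(y_b\mid y_1,\dots,y_{b-1})\le\tfrac12\qquad\text{for all }b.$$
Choose types with $\kappa_{t_1}=\kappa_{t_2}=\delta_y$. With probability at least $1/4$, both players draw $y$. Every report is then $1$. Each time, $\bar f_1$ gives this report probability at most $1/2$, while $\rho$ gives it probability $1$. Since $\rho$ learns $\mu_{f^t}$, the profile is not learned. ∎

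### 5b. Equilibrium

With two large type spaces, then, learnability does not deliver every profile. We ask instead that *every* type of each player assign probability one to learning. We now obtain this in equilibrium, from assumptions on the primitives alone.

Each $T_i$ is σ-compact. Type $t_i$ has a payoff function $u_i^{t_i}:A\to\mathbb R$ and a discount factor $\lambda_i^{t_i}\in[0,1)$, both continuous in $t_i$. Before each stage, player $i$ privately observes a shock $\eta_i\in\mathbb R^{A_i}$, and his stage payoff is $u_i^{t_i}(a)+\eta_i(a_i)$. Shocks are independent across players and stages, and independent of types. Player $i$'s shocks have a fixed distribution with finite mean and an everywhere positive density. Their scale may be arbitrarily small.

Put $W_i(v)=E\max_{a_i}[v(a_i)+\eta_i(a_i)]$. Against strategies $x_{-i}$, the action values of type $t_i$ are the unique bounded solution of
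$$Q(h,a_i)=\sum_{a_{-i}}x_{-i}(a_{-i}\mid h)\Big[u_i^{t_i}(a)+\lambda_i^{t_i}W_i\big(Q(ha,\cdot)\big)\Big]. \tag{8}$$
His optimal action maximizes $Q(h,a_i)+\eta_i(a_i)$ and is almost surely unique. Integrating out the shock gives a behavior strategy $B_i(t_i,x_{-i})$.

**DEFINITION 5.1.** A plan is a *Bayesian equilibrium* if $f_i^{t_i}=B_i(t_i,\bar f_{-i})$ for all $i$ and $t_i$. A strategy profile $g$ is an *equilibrium of the realized game* $t$ if $g_i=B_i(t_i,g_{-i})$ for all $i$. Let $\mathcal E(t)$ be the set of such profiles.

Both notions require optimality after every history. In the realized game, types are common knowledge and shocks remain private.

**THEOREM D.** *In the game with shocks, take any priors $\nu_i^0$ and any $\alpha\in(0,1)$. There are independent priors $\nu_i=(1-\alpha)\nu_i^0+\alpha\pi_i$ and a Bayesian equilibrium $f$ such that, for every $i$, every $t_i\in T_i$, and $\nu_{-i}$-almost every $t_{-i}$:*

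(a) *the profile $t$ is learned;*

(b) *$\mu_{f^t}$-almost surely, the continuation of $f^t$ after $\omega^s$ converges to the set $\mathcal E(t)$.*

If all type spaces but one are countable, and their priors $\nu_k^0$ charge every point, the conclusion covers every profile. The proof uses one more lemma, proved in the Appendix.

**LEMMA 3.** *The map $B_i$ is continuous and commutes with passing to continuation strategies. For fixed $t_i$, its action probabilities are bounded away from zero. Moreover,*
$$\sup_{x_{-i},\,h}\|B_i(d,x_{-i})-B_i(t_i,x_{-i})\|_h\to0\qquad\text{as }d\to t_i. \tag{9}$$

*Proof of Theorem D.* Let $X$ be the set of behavior strategy profiles. Given $x\in X$ and $\pi\in\prod_i\Delta(T_i)$, put $f_i^{t_i}=B_i(t_i,x_{-i})$. Let $\bar f_i$ be the average under $\nu_i$, and set $\varphi(x,\pi)=\bar f$. Each $\bar f_i[h]$ is the integral of a positive, bounded, jointly continuous function. So $\varphi$ is continuous.

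For player $i$, let $R$ consist of the profiles $(f_i^d,x_{-i})$, viewed as forecasters, with $d$ in a fixed countable dense subset of $T_i$. Define
$$\ell_i^N(x,\pi,t_i)=L^N\big(\alpha^{-1}\mu_{(\bar f_i,x_{-i})},\ \mu_{(f_i^{t_i},x_{-i})}\big).$$
All conditional probabilities in this expression are given by strategies, so it is continuous. By Lemma 1(a), its $\pi_i$-integral is at most $8/\sqrt\alpha$.

Lemma 2 gives $(x,\pi)$ with $x=\bar f$, so $f$ is a Bayesian equilibrium. It also gives a finite loss at every type. Fix $i$ and $t_i$. By Lemma 1(b), almost surely under $(f_i^{t_i},\bar f_{-i})$, for all $d$ in the dense set,
$$\limsup_s\|\bar f_i-f_i^d\|_{\omega^s}\le2\limsup_s\|f_i^{t_i}-f_i^d\|_{\omega^s}.$$
Letting $d\to t_i$ and using (9) proves (1) for player $i$. The measure induced by $(f_i^{t_i},\bar f_{-i})$ is the $\nu_{-i}$-average of the measures $\mu_{f^t}$. So this convergence holds $\mu_{f^t}$-almost surely for almost every $t_{-i}$.

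For $k\ne i$, fix all types except $t_k$. Apply Lemma 1(a) and (b) to the family $t_k\mapsto\mu_{f^t}$, with prior $\nu_k$, with $m$ its mixture, and with forecasters $(f_k^d,f_{-k}^{t_{-k}})$. The same use of (9) gives (1) for player $k$ at $\nu_k$-almost every $t_k$. Fubini's theorem completes (a).

For (b), fix a learned profile $t$ and put $\delta(h)=\max_k\|\bar f_k-f_k^{t_k}\|_h$. We claim that almost surely $\delta(\omega^sw)\to0$ for every finite string $w$.

By Lemma 3, after any history the string $w$ follows with probability bounded away from zero. Suppose $w$ is nonempty and $\delta(\omega^sw)>\varepsilon$ for infinitely many $s$. By the conditional Borel–Cantelli lemma, applied along each residue class modulo $|w|$, the string $w$ almost surely follows infinitely many of these histories. This contradicts $\delta(\omega^s)\to0$, and proves the claim.

Now let $g$ be a limit point of the continuations of $f^t$ along such a path. By the claim, the continuations of $\bar f$ converge to $g$ along the same subsequence. Passing to the limit in $f_k^{t_k}=B_k(t_k,\bar f_{-k})$, Lemma 3 gives $g_k=B_k(t_k,g_{-k})$ for all $k$. Thus every limit point lies in $\mathcal E(t)$, and compactness of $X$ yields (b). ∎

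## 6. CONCLUSION

For continuous families with finitely many outcomes, requiring a belief to be a prior on the types costs nothing precisely on Hurewicz spaces. Requiring independence as well can destroy learning at some profile as soon as two players have uncountable Borel type spaces.

### 6.1. Continuity

Continuity cannot be weakened to measurability in Theorem A. Every uncountable Polish space is Borel isomorphic to $\mathbb N^{\mathbb N}$, so it carries a measurable copy of the family in Theorem B.

### 6.2. The Smallest Failure

The least cardinality of a separable metric space without the Hurewicz property is the bounding number $\mathfrak b$ (Hurewicz, 1927; Just et al., 1996). By Theorems A and B, this is the least size of a type space carrying a continuous learnable family with no universal prior. Whether such a space can have size $\aleph_1$ is therefore independent of the usual axioms of set theory.

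### 6.3. Limitations

Our priors come from a fixed point and are not explicit. Theorem D relies on payoff shocks, and we do not know whether its priors can be chosen discrete. We also do not know whether its conclusion can cover every profile when several type spaces are uncountable. The plan that prevents this in Theorem C is not derived from an equilibrium.

## APPENDIX

*Proof of Lemma 1.* (a) It suffices to treat one triple $(\rho,K,r)$. For $|h|\ge K$, put
$$P(h)=\int\mu_z(h)\psi_{\mu_z}(h)\,d\pi .$$
When $P(h)>0$, put
$$q_h(a)=\frac1{P(h)}\int\mu_z(ha)\psi_{\mu_z}(h)\,d\pi,\qquad d_h=\sum_a|q_h(a)-m(a\mid h)| .$$
Histories with $P(h)=0$, and their extensions, contribute nothing below.

The distribution $q_h$ is an average of distributions within $2r$ of $\rho(\cdot\mid h)$. Hence $d_h\ge(\|m-\rho\|_h-2r)^+$, and it is enough to bound $\sum_hP(h)d_h^2$.

Lemma 1 of Lehrer and Smorodinsky (1997) states that probability vectors $q,q'$ at $\ell^1$-distance $d$ satisfy $\sum_a\sqrt{q(a)q'(a)}\le1-d^2/8$. Let
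$$\Phi_s=\sum_{|h|=s}\sqrt{P(h)m(h)} .$$
Since $P(ha)\le P(h)q_h(a)$ and $P\le m$,
$$\Phi_{s+1}\le\sum_{|h|=s}\sqrt{P(h)m(h)}\,\Big(1-\frac{d_h^2}8\Big)\le\Phi_s-\frac18\sum_{|h|=s}P(h)d_h^2 .$$
By the Cauchy–Schwarz inequality, $\Phi_K\le\sqrt{m(\Omega)}$. Summing over $s$ proves (a).

(b) Almost surely, for all triples at once,
$$\sum_{s\ge K}\psi_\mu(\omega^s)\Big[\big(\|m-\rho\|_{\omega^s}-2r\big)^+\Big]^2<\infty .$$
On such a path, take a rational $r>\limsup_s\|\mu-\rho\|_{\omega^s}$. For large $K$, $\psi_\mu(\omega^s)=1$ for all $s\ge K$. Hence $\limsup_s\|m-\rho\|_{\omega^s}\le2r$.

(c) Take $m=\mu_\pi$ and $R=\{\rho\}$. By (a) and monotone convergence, the hypotheses of (b) hold for almost every $\mu_z$. So $\|\mu_\pi-\rho\|_{\omega^s}\to0$ $\mu_z$-almost surely for almost every $z$, and hence $\mu_\pi$-almost surely. ∎

*Proof of Lemma 2.* We may assume that $\beta_k$ decreases to zero. Let $\Lambda_i=0$ on $Z_{i,1}$, and $\Lambda_i=C/\beta_k$ on $Z_{i,k+1}\setminus Z_{i,k}$. Choose finite sets $D_i^N\subseteq Z_i$, increasing in $N$ and meeting $Z_{i,1}$, whose union contains a dense subset of every $Z_{i,k}$.

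On $X\times\prod_i\Delta(D_i^N)$, consider the correspondence
$$(x,\pi)\mapsto\{\varphi(x,\pi)\}\times\prod_i\Delta\Big(\operatorname*{argmax}_{z\in D_i^N}\big[\ell_i^N(x,\pi,z)-\Lambda_i(z)\big]\Big).$$
It has a closed graph and nonempty convex values, and its domain is a compact convex subset of a locally convex space. So it has a fixed point $(x^N,\pi^N)$ (Glicksberg, 1952).

At this point, the $i$th maximum equals its own $\pi_i^N$-average, which is at most $C-\int\Lambda_i\,d\pi_i^N$. The maximum is also nonnegative, since $D_i^N$ meets $Z_{i,1}$. Therefore
$$\int\Lambda_i\,d\pi_i^N\le C,\qquad \ell_i^N(x^N,\pi^N,z)\le C+\Lambda_i(z)\quad\text{for }z\in D_i^N .$$

The first inequality gives $\pi_i^N(Z_i\setminus Z_{i,k})\le\beta_k$. By Prokhorov's theorem, a subsequence of $(x^N,\pi^N)$ converges to some $(x,\pi)$. The limit satisfies $x=\varphi(x,\pi)$, and it obeys the same bounds on the open sets $Z_i\setminus Z_{i,k}$.

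Fix $N_0$. The second inequality, monotonicity in $N$ and continuity give
$$\ell_i^{N_0}(x,\pi,z)\le C+C/\beta_k$$
on a dense subset of $Z_{i,k}$, and hence on all of $Z_{i,k}$. This bound does not depend on $N_0$. ∎

*Proof of Lemma 3.* The function $W_i$ is 1-Lipschitz in the supremum norm, so (8) is a contraction with modulus $\lambda=\lambda_i^{t_i}$. Write $u=u_i^{t_i}$, and use primes for another type facing the same $x_{-i}$. Then
$$\|Q\|_\infty\le\frac{\|u\|_\infty+|W_i(0)|}{1-\lambda},\qquad 
\|Q-Q'\|_\infty\le\frac{\|u-u'\|_\infty+|\lambda-\lambda'|\big(\|Q\|_\infty+|W_i(0)|\big)}{1-\lambda'} .$$
Because the shock has a positive density, the choice probabilities are continuous and strictly positive functions of $Q(h,\cdot)$. On bounded sets they are therefore uniformly continuous and bounded away from zero. This proves (9) and the lower bound.

At each history, the iterates of (8) starting from zero are continuous in $(t_i,x_{-i})$. They converge uniformly in $x_{-i}$ and locally uniformly in $t_i$, so $B_i$ is continuous. Finally, the restriction of $Q$ to the extensions of a history solves (8) for the continuation of $x_{-i}$. By uniqueness, $B_i$ commutes with continuation. ∎
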